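# Hidden Structure Is Unavoidable: a Characterization of Quantified Temporal Logics with Context-Free Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main approaches to model checking context-free specifications rest on *structured* languages: each word receives a syntax tree, visible or hidden, and a specification is a finite-state property of that tree. We prove that, on finite words, the closure properties of these languages force such a structure. Let each letter consist of a structural label and a set of atomic propositions. Take any family of context-free languages that contains the regular ones and is closed under Boolean operations and under adding, renaming and hiding propositions. Then any finitely many of its members are recognized by finite tree automata on the derivation trees of a single grammar, which generates all nonempty words of structural labels. If all members of the family are unambiguous, the grammar can be chosen unambiguous. This characterizes the temporal logics with finitely many modalities whose propositionally quantified formulas all define context-free languages. In each such logic, quantifier-free formulas translate into pushdown automata of singly exponential size.

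## 1 Introduction

Automata-based verification needs specifications that can be intersected and complemented, and context-free languages (CFLs) allow neither operation in general. The classic remedy is due to McNaughton [17] and Thatcher [24]: fix a tree for each word, and use only those properties that a finite automaton can check on the tree. Visibly pushdown languages [2] follow this pattern, and support temporal logics such as NWTL [1]. Synchronized and height-deterministic families [4, 5, 19] follow it too, with the structure supplied by a fixed automaton or grammar.

Floyd's *operator precedence languages* (OPLs) [10] show that the tree need not be visible in the word. They retain the closure properties and the monadic second-order (MSO) characterization of regular languages [9, 12, 16], and Pradella [21] has recently described them directly by tree automata. Chiari, Mandrioli and Pradella [6] built the temporal logic OPTL on them. In OPTL, *structural labels* determine a forward and a backward *chain* relation, the other atomic propositions vary freely, and each formula has an automaton of exponential size. The later logic POTL [7] adds first-order completeness at the same cost.

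These works start from a structure and derive closure properties. To know how far this program can go, one needs the converse. Could a logic have pushdown automata for all its formulas without any syntax tree behind it?

We show that it cannot, if it has finitely many modalities, is interpreted on finite words, and allows quantification over propositions. The modalities are otherwise arbitrary. We assume neither determinism, nor closure under concatenation or quotients, nor any effective construction of the automata. Of course each CFL has syntax trees of its own, as in the logical characterization of [15], but those trees depend on the language and on the propositions. The task is to find trees that serve all formulas and all valuations at once.

The closest converse results that we know concern other settings. Muller and Schupp [18] derive tree structure from the context-freeness of a group's word problem, and we borrow their triangulation argument. Seese [22] and Courcelle and Oum [8] derive bounded width from the decidability of suitable monadic theories of graphs. Their theorems concern binary relations and give no grammar, whereas our modalities are predicates on *sets* of positions. Silva [23] studies geometric conditions for an intersection of CFLs to be context-free. Finally, if arbitrary homomorphisms and their inverses are allowed, one nonregular language generates the arithmetic hierarchy under Boolean operations and regular intersection [27, 3]. We therefore keep the structural labels fixed, as in [6].

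After the background in Section 2, we define the logics and state the main theorem in Section 3. Section 4 proves it by recovering two chain relations, a precedence function, and finally a grammar. Section 5 determines when several precedence matrices can coexist in one context-free logic. Section 6 deals with model checking, and Section 7 concludes.

## 2 Structured Languages and Automata

We assume familiarity with context-free grammars and MSO. We use the theorem that a set of finite labeled binary trees is MSO-definable iff a finite tree automaton recognizes it. The translations are effective, and the automaton can be taken bottom-up deterministic [25].

Fix a finite alphabet $\Sigma$ of *structural labels*. For a finite set $P$ of propositions, a *trace* is a nonempty finite word over $\Sigma\times 2^P$. We write it as $(w,\alpha)$, where $w\in\Sigma^+$ and the *valuation* $\alpha$ assigns a subset of $P$ to each position. A language is a set of traces over some $P$.

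**Definition 2.1.** A family of languages is *closed* if it contains the regular languages over every $P$ and is closed under:

- union, intersection and complement;
- images and inverse images under the letter maps $(a,e)\mapsto(a,\pi(e))$, for all $\pi:2^P\to2^Q$.

The second item allows one to add, rename and hide propositions. The visibly pushdown languages for a fixed partition of $\Sigma$ form a closed family, and so do the OPLs for a fixed complete precedence matrix on $\Sigma$.

**Definition 2.2.** A *structure grammar* is a context-free grammar $G$ in Chomsky normal form, possibly with several axioms, that generates $\Sigma^+$. A language $K$ is *regular over $G$* if some finite tree automaton satisfies the following for every trace $(w,\alpha)$ and **every** derivation tree $T$ of $w$: it accepts $T$, with $\alpha$ written on the leaves, iff $(w,\alpha)\in K$. These languages form the family $\mathrm{Reg}(G)$.

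The classic remedy now reads as follows.

**Proposition 2.3.** $\mathrm{Reg}(G)$ is a closed family of CFLs. If $G$ is unambiguous, so are all its members.

*Proof.* The order of the leaves is MSO-definable in a tree, so $\mathrm{Reg}(G)$ contains the regular languages. The trees do not depend on valuations, so the operations of Definition 2.1 can be performed on tree automata. The product of $G$ with a deterministic bottom-up automaton for $K$ is a grammar for $K$. It has one derivation tree of $(w,\alpha)\in K$ for each derivation tree of $w$ in $G$. ∎

## 3 Temporal Logics with Arbitrary Modalities

### 3.1 Syntax and Semantics

A *modality* of arity $k$ is any language $\mu$ over propositions $p_1,\dots,p_k,\mathit{now}$ in whose traces $\mathit{now}$ holds exactly once. Given a finite set of modalities, formulas are generated by

$$\varphi ::= a \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \bigcirc\varphi \mid \varphi\,\mathcal U\,\varphi \mid \mu(\varphi,\dots,\varphi)\mid \exists p\,\varphi ,$$

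where $a\in\Sigma$ and $p$ is a proposition. Next, until and the propositional quantifier have their usual meaning. The formula $\mu(\varphi_1,\dots,\varphi_k)$ holds at position $i$ of $(w,\alpha)$ iff $(w,\beta)\in\mu$, where $\beta$ puts $\mathit{now}$ at $i$ and $p_j$ wherever $\varphi_j$ holds. A formula defines the set of traces that satisfy it at their first position.

All operators of OPTL, POTL and NWTL are modalities in this sense. The *within* operator of [1] is not, since it evaluates its argument on a different word.

### 3.2 Equivalence between Closure and Structure

For a language $K$ over $k$ propositions, let $\mathrm{MSO}[K]$ be MSO on words over $\Sigma$, with order and with the additional atoms $K(X_1,\dots,X_k)$. Such an atom holds on $w$ if the sets $X_j$ describe a valuation $\alpha$ with $(w,\alpha)\in K$. Free variables are read as propositions, so each formula defines a language. By induction on formulas, a closed family containing $K$ contains every language definable in $\mathrm{MSO}[K]$.

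A single predicate is enough to represent finitely many. Given $K_1,\dots,K_m$, take fresh propositions $s_1,\dots,s_m$, and let $K$ say that, for some $j$, the trace is in $K_j$ and $s_j$ holds at its first position. Then $K$ and the list $K_1,\dots,K_m$ are definable from each other.

If $K$ represents a finite set of modalities in this way, temporal formulas define exactly the languages of $\mathrm{MSO}[K]$. Indeed, their semantics can be written in MSO. Conversely, they can express singletons, inclusion, order and the atoms $\mu(X_1,\dots,X_k,Y)$.

**Theorem 3.1 (Closure forces structure).** For every language $K$ of finite traces, the following are equivalent:

1. every language definable in $\mathrm{MSO}[K]$ is context-free;
2. $K$ is regular over some structure grammar.

The equivalence also holds with "unambiguous context-free" in (1) and "unambiguous structure grammar" in (2).

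**Corollary 3.2.** Any finitely many members of a closed family of CFLs belong to $\mathrm{Reg}(G)$ for a single structure grammar $G$. If all members of the family are unambiguous, $G$ can be chosen unambiguous.

Ambiguous grammars cannot be excluded from the first equivalence. There is an inherently ambiguous CFL with a context-free complement [13], and it is regular over the disjoint union of grammars for it and for its complement.

## 4 Recovering the Hidden Structure

Proposition 2.3 gives (2)⇒(1) in both versions of Theorem 3.1. Throughout this section we assume (1).

*Definable* means definable by a formula of $\mathrm{MSO}[K]$, which may have further free variables called *parameters*. *Bounded* means bounded by a constant that may depend on $K$ and on the formulas involved, but not on the word or on the values of the parameters.

The positions of $w$ are $1,\dots,n$. Its *gaps* are $0,\dots,n$, where gap $p$ separates $[1,p]$ from $(p,n]$. For an interval $I=(p,q]$ we always write $U=[1,p]$ and $W=(q,n]$. We write $X<Y$ if every element of $X$ precedes every element of $Y$.

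### 4.1 A Precedence Function

We begin with binary relations $R_1,\dots,R_r$ on positions. For $X<Y$, consider the matrix with rows $(i,s)\in X\times\{1,\dots,r\}$ and columns $j\in Y$, whose entry is 1 iff $R_s(i,j)$. Let $d(X,Y)$ be its rank over $\mathrm{GF}(2)$, a directed version of cut-rank [20]. It is monotone and subadditive in each argument. The *height* of a gap and the *width* of an interval are

$$h(p)=d([1,p],(p,n]),\qquad \rho(I)=d(U,I)+d(I,W).$$

For the matching relation of a well-nested word, $h$ is the stack height.

Suppose that the relations are definable. Then, for fixed $s$, so is the statement

$$d(X\cup X',Y)-d(X,Y)\ge s.$$

It says that there are $s$ rows from $X'$, no nonempty subset of which has the same sum as a set of rows from $X$. A set of rows is given by $r$ sets of positions, and parity is MSO-definable using the order. The same argument applies to columns. In short, *bounded rank differences are definable*.

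In particular, for any sets $X,Y$, the function $z\mapsto d(X\cap[1,z],\,Y\cap(z,n])$ vanishes at $0$ and $n$ and has definable increments in $\{-1,\dots,r\}$. Each step deletes at most one column and adds at most $r$ rows.

**Definition 4.1.** The relations have the *valley property* with constant $t$ if, in every word and for all gaps $p\le q$, some gap $z\in[p,q]$ satisfies

$$h_1(z):=d([1,z],(z,q])\le t\qquad\text{and}\qquad h_2(z):=d((p,z],(z,n])\le t .$$

In a well-nested word, one can take for $z$ a gap where the stack is lowest.

**Lemma 4.2.** Definable relations have the valley property, with a constant independent of the parameter values.

*Proof.* Extend $h_1,h_2$ to all gaps, so that $h_1(z)=0$ for $z\ge q$ and $h_2(z)=0$ for $z\le p$. Consider the traces whose propositions record the parameters, the gaps $p,q$, and the increments of $h_1,h_2$ at each position. They form a definable language, which is therefore context-free. Take a grammar for it in Chomsky normal form, without useless nonterminals.

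In every trace of this language the increments sum to $(0,0)$. Hence all words derived from a given nonterminal have the same sum. Choose $c$ strictly larger than the maximum norm of each of these finitely many sums.

Suppose that, in some trace, $h_1(z)+h_2(z)\ge4c$ for all $z\in[p,q]$. Put $H(z)=(h_1(z),h_2(z))$ and $o=(c,c)$. The closed polygon $H(0),\dots,H(n)$ has three parts:

- it follows the first axis from the origin to $H(p)$;
- it stays in the convex set $\{x,y\ge0,\ x+y\ge4c\}$ until $H(q)$;
- it returns to the origin along the second axis.

Each part lies in a convex set avoiding $o$, and $o$ is inside the triangle with vertices $(0,0),H(p),H(q)$. So the polygon winds once around $o$. Moreover, every $H(z)$ has a coordinate equal to $0$ or at least $2c$, and so has distance at least $c$ from $o$ in the maximum norm.

Take a derivation tree of the trace. To each node that splits $(i,l]$ into $(i,j]$ and $(j,l]$, associate the oriented triangle $H(i),H(j),H(l)$. The polygon is the sum of the boundaries of these triangles. Each triangle has sides shorter than $c$, so it misses $o$ and has winding number zero around it. This is a contradiction, and $t=4c$ works. ∎

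**Lemma 4.3.** Assume the valley property with constant $t$.

(a) If $Y_1<Y_2<Y_3<Y_4$, then $\min\{d(Y_1,Y_3),\,d(Y_2,Y_4)\}\le t$.

(b) For every interval $I=(p,q]$,
$$\rho(I)\le h(p)+h(q)-2\min_{p\le z\le q}h(z)+8t+2r .$$

*Proof.* (a) We may assume the sets nonempty. Take a valley $z$ for $p=\max Y_1$ and $q=\max Y_3$. If $z<\min Y_3$, then $d(Y_1,Y_3)\le h_1(z)$. Otherwise $d(Y_2,Y_4)\le h_2(z)$.

(b) At a valley $z$ we have $h(z)\le h_1(z)+h_2(z)+d(U,W)$. Thus
$$d(U,W)\ge\min_{[p,q]}h-2t.\tag{1}$$

The column spaces of the blocks $U\times I$ and $U\times W$ meet in a space $V$ of dimension $d(U,I)+d(U,W)-h(p)$. Suppose $\dim V>2t+r$. Let $Y_1$ be the shortest prefix of $U$ such that the restriction of $V$ to the rows of $Y_1$ has dimension above $t$. That dimension is at most $t+r$, so the restriction to $Y_2=U\setminus Y_1$ also has dimension above $t$. Then $d(Y_1,I)>t$ and $d(Y_2,W)>t$, contradicting (a). Therefore
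$$d(U,I)+d(U,W)\le h(p)+2t+r.\tag{2}$$

The same argument for the row spaces of $U\times W$ and $I\times W$, now splitting $W$, gives
$$d(I,W)+d(U,W)\le h(q)+2t+r.\tag{3}$$
Add (2) and (3), and apply (1). ∎

We now parse the word as if each gap $z$ were an operator of precedence $h(z)$. The *precedence tree* has root $(0,n]$. A node $(p,q]$ with at least two positions is split at the leftmost gap that minimizes $h$ among those strictly between $p$ and $q$. This is the Cartesian tree [26] of $h$.

We name each inner node by its splitting gap, and gap $g\ge1$ by position $g$. Say that gap $p$ *sees* gap $q$ if $h(z)\ge h(p)$ for all $z$ between them, endpoints included; $q$ may lie on either side of $p$.

A gap $g\in[p,q]$ minimizes $h$ on $[p,q]$ iff it sees both $p$ and $q$. Also, $g$ is an ancestor of a given node iff it is the leftmost minimum among the gaps from $g$ to that node. For a leaf $i$ these gaps are $[g,i-1]$ or $[i,g]$. Hence *the precedence tree is first-order definable from the order and the relation "sees"*.

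**Lemma 4.4.** Under the valley property with constant $t$, every node of the precedence tree has width at most $8t+3r$. If the relations are definable, so is the tree.

*Proof.* By induction from the root, each node $(p,q]$ satisfies $h(z)\ge\max\{h(p),h(q)\}$ for $p<z<q$. Since $h$ changes by at most $r$ in one step, $|h(p)-h(q)|\le r$. Lemma 4.3(b) gives the bound.

Call two gaps *close* if the interval between them has width at most $8t+3r$. This is definable. The heights of two close gaps both exceed $d(U,W)$ by bounded rank differences, so a formula can compare them.

If $p$ does not see $q$, let $z$ be the first gap on the way from $p$ to $q$ with $h(z)<h(p)$. Then $h(p)-h(z)\le r$, and $z$ minimizes $h$ between $p$ and $z$. By Lemma 4.3(b), $z$ is close to $p$. Thus $p$ sees $q$ iff no gap from $p$ to $q$ is both close to $p$ and lower than $p$. This is definable. ∎

### 4.2 The Chains of a Language

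The language $K$ is a predicate on sets. To apply Section 4.1, we need binary relations that account for all the information that $K$ carries across the word.

Let $K$ be over $P$, put $\Delta=2^P$, and order $\Delta$ arbitrarily. Valuations are ordered lexicographically. With $w$ fixed, we write $\alpha\in K$ for $(w,\alpha)\in K$.

For valuations $\alpha,\alpha'$ of an interval $I$, put $\alpha\equiv_I\alpha'$ if
$$\xi\alpha\eta\in K\iff\xi\alpha'\eta\in K\qquad\text{for all }\xi\in\Delta^U,\ \eta\in\Delta^W .$$
The number of classes is the *index* of $I$. We abbreviate $\equiv_{[1,z]}$ to $\equiv_z$. Since a valuation is a tuple of sets, both $\equiv_I$ and the lexicographic order are definable.

For a set $S$ of valuations of an interval, let $\mathrm{Br}(S)$ be the set of positions at which some two members of $S$ first differ. For $x\in\mathrm{Br}(S)$, let $S^x$ be the least $\alpha\in S$ such that some smaller member of $S$ first differs from $\alpha$ at $x$. These objects are definable whenever $S$ is. They allow us to name valuations by single positions.

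**Lemma 4.5.** We have $|S|\le|\Delta|^{|\mathrm{Br}(S)|}$, and the map $x\mapsto S^x$ is injective.

*Proof.* Distinct members of $S$ differ somewhere on $\mathrm{Br}(S)$, which gives the bound. Suppose $S^x=S^y=\alpha$ with $x<y$. Let $\beta,\beta'<\alpha$ be members of $S$ that first differ from $\alpha$ at $x$ and at $y$, respectively. Then $\beta<\beta'$, and these two first differ at $x$. This contradicts the minimality of $S^x$. ∎

Let $S_z$ be the set of least members of the $\equiv_z$-classes, and put $B_z=\mathrm{Br}(S_z)$. Deleting the last letter of a member of $S_{z+1}$ gives a member of $S_z$, since a smaller equivalent prefix could otherwise be substituted. Moreover, $\equiv_n$ has at most two classes. Hence

$$B_{z+1}\subseteq B_z\cup\{z+1\},\qquad |B_n|\le1 .$$

**Definition 4.6.** The *forward chain* relation $\overrightarrow\chi(x,z)$ of $K$ holds iff $x\in B_{z-1}\setminus B_z$. The *backward chain* relation $\overleftarrow\chi(z,x)$, where $z<x$, is obtained by the same construction from right to left. In both cases we call $z$ the *target* of $x$.

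Both relations are definable without parameters, and each position has at most one target in each direction. Many positions may share a target, as happens in OPTL when one exception terminates many calls.

For example, let $K$ require each call to carry the same propositions as its return. On a well-nested word, $B_z$ consists of the calls pending at gap $z$ and at most one other position.

Our aim is to bound the index of an interval in terms of its width for these two relations. The next two lemmas show that information named by positions of an interval must be recorded by $B_z$ inside that interval, up to a bounded amount.

**Lemma 4.7.** Let $x\mapsto\gamma_x\in\Delta^{[1,z]}$ be a definable map on a set $Y\subseteq[1,z]$, whose values are pairwise inequivalent under $\equiv_z$. If there is a definable bijection between $Y$ and a set $Y_1<Y$, then $|Y|$ is bounded.

*Proof.* Split $Y$ into halves $Y_2<Y_3$, which we treat as parameters. The *profile* of $\eta\in\Delta^{(z,n]}$ is the set $\{x\in Y_2:\gamma_x\eta\in K\}$. Let $S$ consist of the least $\eta$ of each profile, and put $Y_4=\mathrm{Br}(S)$.

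The profiles separate the elements of $Y_2$. Together with Lemma 4.5, this gives
$$|Y_2|\le2^{|S|},\qquad |S|\le|\Delta|^{|Y_4|}.$$

Let $R_1$ be the bijection from $Y_1$ to $Y$. Let $R_2(x,y)$ say that $x\in Y_2$, $y\in Y_4$ and $\gamma_xS^y\in K$. The columns of $R_2$ indexed by $Y_4$ are distinct, by Lemma 4.5. For this pair of definable relations,
$$d(Y_1,Y_3)\ge|Y_3|,\qquad 2^{d(Y_2,Y_4)}\ge|Y_4| .$$
Since $Y_1<Y_2<Y_3<Y_4$, Lemmas 4.2 and 4.3(a) bound $|Y_3|$ or $|Y_4|$. Either bound gives a bound on $|Y|$. ∎

**Lemma 4.8.** Let $x\mapsto\alpha_x\in\Delta^{[1,z]}$ be a definable partial map on an interval $I\subseteq[1,z]$. Its values lie in at most $|\Delta|^{|B_z\cap I|+c}$ classes of $\equiv_z$, where $c$ depends only on $K$ and the defining formula.

*Proof.* Let $S\subseteq S_z$ be the set of least members of those classes, so that $\mathrm{Br}(S)\subseteq B_z$. For $y\in\mathrm{Br}(S)$, let $\pi(y)$ be the least $x\in I$ with $\alpha_x\equiv_zS^y$. The map $\pi$ is definable and injective.

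Let $A$ and $A'$ be the parts of $\mathrm{Br}(S)$ to the left and to the right of $I$. We apply Lemma 4.7 twice:

- $Y_1=A$, $Y=\pi(A)$ and $\gamma_x=\alpha_x$ show that $|A|$ is bounded;
- $Y_1=\pi(A')$, $Y=A'$ and $\gamma_y=S^y$ show that $|A'|$ is bounded.

So $|\mathrm{Br}(S)|\le|B_z\cap I|+c$, and Lemma 4.5 concludes. ∎

**Proposition 4.9.** For every $k$, the intervals of width at most $k$ with respect to $\overrightarrow\chi,\overleftarrow\chi$ have bounded index.

*Proof.* Let $I=(p,q]$ be such an interval. The bounds below may also depend on $k$.

*Step 1: valuations named by one position.* Each row of $\overrightarrow\chi$ contains at most one 1. Hence the positions of $I$ have at most $k$ distinct forward targets in $W$. Using the columns of $\overleftarrow\chi$, they likewise have at most $k$ backward targets in $U$.

For $z\ge q$ put $m(z)=|B_z\cap I|$. This sequence is nonincreasing, decreases at most $k$ times, and ends with $m(n)\le1$.

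We bound the size of each decrease. Let $q\le z<n$. The $m(z)$ valuations $(S_z)^x$, for $x\in B_z\cap I$, are pairwise inequivalent. The $\equiv_z$-class of a valuation $\alpha$ is determined by the $\equiv_{z+1}$-classes of its extensions $\alpha e$, for $e\in\Delta$. Applying Lemma 4.8 to each map $x\mapsto(S_z)^xe$, we obtain a constant $c$ with
$$m(z)\le|\Delta|^{\,|\Delta|\,(m(z+1)+c)} .$$
Using this inequality once for each decrease shows that $m(q)$ is bounded. Lemma 4.8 now gives:

> (F) A definable partial map from $I$ to $\Delta^{[1,q]}$ has values in boundedly many classes of $\equiv_q$.

CFLs are closed under reversal, so the mirror image of $K$ also satisfies (1) of Theorem 3.1. The same argument applied to it gives:

> (B) A definable partial map from $I$ to $\Delta^{(p,n]}$ has values in boundedly many classes of $\equiv_{(p,n]}$.

*Step 2: valuations named by two positions.* We extend (F) to definable partial maps $(x,y)\mapsto\gamma_{xy}$ on $I^2$. Taking $x$ as a parameter, (F) bounds the number of classes in each row $y\mapsto\gamma_{xy}$.

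Call $x$ *new* if its row contains a class absent from all earlier rows. Map each new $x$ to the first value in its row that lies in such a class. This map is definable and has pairwise inequivalent values. So (F) bounds the number of new rows, and hence the total number of classes.

*Step 3: the index.* Let $S$ be the set of least members of the $\equiv_I$-classes, and put $X=\mathrm{Br}(S)\subseteq I$. For distinct $x,y\in X$, let $(\xi_{xy},\eta_{xy})$ be the least context that distinguishes $S^x$ from $S^y$. Note that $\xi_{xy}=\xi_{yx}$.

By Step 2, the valuations $\xi_{xy}S^x$ lie in boundedly many classes of $\equiv_q$. Choose a separating valuation of $W$ for each pair of these classes. This gives a set $E\subseteq\Delta^W$ of bounded size.

For $x\ne y$, the valuations $\xi_{xy}S^x$ and $\xi_{yx}S^y$ are inequivalent, so some $\eta\in E$ separates them. For this $\eta$ we have
$$S^x\eta\not\equiv_{(p,n]}S^y\eta .$$
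Thus $x\in X$ is determined by the classes of $S^x\eta$ for $\eta\in E$. With $\eta$ as a parameter, (B) leaves boundedly many possibilities for each of these classes. Hence $|X|$ is bounded, and so is $|S|$ by Lemma 4.5. ∎

### 4.3 The Grammar

A *$k$-table tree* for $w$ is a binary tree whose leaves are the positions of $w$, in order and with their labels. Each leaf carries a map $\Delta\to[1,k]$, each inner node a map $[1,k]^2\to[1,k]$, and the root also carries an accepting subset of $[1,k]$. The tree evaluates a valuation bottom-up and accepts or rejects it.

Suppose that all nodes of a binary tree over $w$ have index at most $k$. At each node, number the classes in the order of their least members. The class of a valuation at an inner node is determined by the classes of its restrictions to the two children. Setting unused entries to 1, we obtain *canonical tables*, which accept exactly the valuations $\alpha$ with $(w,\alpha)\in K$.

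*Proof of Theorem 3.1, (1)⇒(2).* Take the precedence tree of $\overrightarrow\chi,\overleftarrow\chi$. By Lemmas 4.2 and 4.4, it is definable and its nodes have bounded width. By Proposition 4.9, they have index at most some constant $k$. For $s\le k$, the statement "$\alpha$ lies in the $s$-th class of $\equiv_I$" is definable. Hence the canonical tables are definable too.

Annotate each position $i$ of $w$ with:

- the increment $h(i)-h(i-1)$;
- the table of leaf $i$;
- the table of the inner node named $i$ if $i<n$, and the accepting set if $i=n$.

Call this annotation $\zeta(w)$, and encode it by propositions. The language
$$Z=\{(w,\zeta(w)):w\in\Sigma^+\}$$
is definable, and therefore context-free. Take a grammar for $Z$ in Chomsky normal form without useless nonterminals. Move the annotation of each terminal into the name of the nonterminal immediately above it. The result is a structure grammar $G$, and every derivation tree of $w$ displays $\zeta(w)$.

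These derivation trees may differ in shape from the precedence tree. We show that the precedence tree is nevertheless MSO-definable in each of them.

Read an increment $s\ge0$ as $s$ opening brackets, and the increment $-1$ as a closing bracket. Since $h\ge0$ and $h(0)=h(n)=0$, every word of $Z$ spells a balanced string. We use an observation that goes back to Knuth [14]: each nonterminal has one fixed context that balances all the words it derives, so these words have boundedly many unmatched brackets.

A bottom-up finite automaton can therefore compute the string of unmatched brackets at every node. It can also follow two marked brackets in these strings, and check whether they cancel each other. So bracket matching is MSO-definable in the derivation trees.

For gaps $p<q$, gap $p$ sees $q$ iff every closing bracket in $(p,q]$ has its partner in $(p,q]$. Likewise, $q$ sees $p$ iff every opening bracket in $(p,q]$ has its partner there. Hence "sees" is MSO-definable in the derivation trees, and so is the precedence tree.

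An MSO formula can now guess a number in $[1,k]$ for each node of the precedence tree. It checks these numbers against the valuation and the displayed tables, and checks that the root accepts. On every derivation tree of $w$, this formula holds iff $(w,\alpha)\in K$. Thus $K\in\mathrm{Reg}(G)$.

Finally, if all definable languages are unambiguous, choose the grammar for $Z$ unambiguous. Each $w$ has exactly one annotation, so $G$ is unambiguous. ∎

## 5 Relationship with Operator Precedence Languages

The closure properties of OPLs are stated for a fixed precedence matrix. We now determine when several matrices can be used together.

A complete matrix $M$ assigns one of $\lessdot,\doteq,\gtrdot$ to each ordered pair of structural labels. Its chain relation satisfies the following clause:

> $\chi_M(i,j)$ holds iff there are positions $i=c_0<c_1<\dots<c_\ell<c_{\ell+1}=j$, with $\ell\ge1$, whose labels satisfy $c_0\lessdot c_1\doteq\dots\doteq c_\ell\gtrdot c_{\ell+1}$, and such that each pair $(c_s,c_{s+1})$ is adjacent or belongs to $\chi_M$.

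The right-hand side mentions only shorter intervals. So this MSO clause has exactly one solution on each word.

The family $\mathrm{OPL}(M)$ consists of the languages MSO-definable with $\chi_M$ [16]. We omit the two end markers. This loses nothing, since the positions chained to a marker form the unique set satisfying the corresponding clause, and that set is definable.

**Theorem 5.1.** For complete matrices $M_1,\dots,M_r$ over $\Sigma$, the following are equivalent:

1. the families $\mathrm{OPL}(M_s)$ lie in one closed family of CFLs;
2. the relations $\chi_{M_1},\dots,\chi_{M_r}$ jointly have the valley property;
3. the families $\mathrm{OPL}(M_s)$ lie in $\mathrm{Reg}(G)$ for one structure grammar $G$.

*Proof.* Let $K$ say that, for some $s$, the relation $\chi_{M_s}$ links a position marked $u_s$ to a position marked $v_s$. Then $K$ and the chain relations are definable from each other. Lemma 4.2 gives (1)⇒(2), and Proposition 2.3 gives (3)⇒(1).

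Assume (2). The width bound of Lemma 4.4 uses only the valley property, so every node $I$ of the precedence tree has bounded width. The blocks $I\times W$ and $U\times I$ thus have boundedly many distinct rows and columns.

The $\equiv_I$-class of a valuation is determined by whether it has a witness inside $I$ and, for each $s$, by which distinct rows of $I\times W$ and columns of $U\times I$ it marks. So the index is bounded. For some fixed $k$, every word therefore has a $k$-table tree that recognizes $K$ on it.

Conversely, any $k$-table tree defines candidate relations: $R_s(i,j)$ holds iff $i<j$ and the tree accepts the valuation whose only marks are $u_s$ at $i$ and $v_s$ at $j$. These relations are MSO-definable in the tree. Hence the trees in which every $R_s$ satisfies the clause for $M_s$ form a regular set. Every word has a tree in this set, and in each such tree $R_s=\chi_{M_s}$.

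Take an automaton for this set, and use pairs of a state and a node label as nonterminals. This gives a structure grammar in whose trees all the $\chi_{M_s}$ are MSO-definable, which proves (3). ∎

For example, take the matrix $M_{\mathbf{call}}$ of [6], and a second matrix that matches calls with returns while treating **handle** and **throw** as internal actions. Consider
$$\mathbf{call}^{2m}\ \mathbf{handle}\ \mathbf{call}^{2m}\ \mathbf{throw}\ \mathbf{ret}^{2m}.$$
The first matrix chains the returns to the first block of calls, and the second chains them to the second block. The two blocks of calls and the two halves of the returns violate Lemma 4.3(a) when $m>t$. So no closed family of CFLs contains both views of such executions.

## 6 Model Checking

In the following theorem, the hypothesis requires only that pushdown automata exist. Their computability and their size are consequences.

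A *system over $G$* is a nondeterministic tree automaton on the derivation trees of $G$ with valuations. Its traces are those that have an accepted tree. A finite-state system is a special case, with quadratically many states.

**Theorem 6.1.** Fix a finite set of modalities such that every formula, quantifiers included, defines a context-free language of finite traces. Then there is a structure grammar $G$ for which the following hold.

1. Every formula can be effectively translated into a tree automaton over $G$ and into a pushdown automaton. In particular, satisfiability is decidable.
2. For a quantifier-free formula $\varphi$, both automata can be built in time $2^{O(|\varphi|)}$.
3. Whether all traces of a system $\mathcal S$ over $G$ satisfy a quantifier-free formula $\varphi$ is decidable in time $|\mathcal S|^{O(1)}\,2^{O(|\varphi|)}$.

The algorithms and the constants depend on the modalities.

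*Proof.* By Theorem 3.1 and Section 3.2, all the modalities are regular over one $G$. Fix MSO formulas that define them on its trees. Substitution and the construction of Proposition 2.3 give (1).

For (2) we use the method of Gastin and Kuske for MSO-definable modalities [11]. For each modality $\mu$, fix a tree automaton for
$$\forall i\ \big(i\in Y\leftrightarrow\mu(X_1,\dots,X_k,\{i\})\big),$$
and do the same for atomic formulas, Boolean connectives, next and until.

The automaton for $\varphi$ guesses, at each leaf, the truth value of every subformula. It runs one of the fixed automata for each subformula, and checks that $\varphi$ holds at the first leaf. By induction on subformulas, the consistency checks succeed exactly for the correct guess. The automaton is a product of $O(|\varphi|)$ automata of constant size. Its product with $G$ is a grammar of size $2^{O(|\varphi|)}$, which yields the pushdown automaton.

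For (3), test the product of $G$, $\mathcal S$ and the automaton for $\neg\varphi$ for emptiness. This is correct even when $G$ is ambiguous, since the automaton for $\neg\varphi$ gives the right answer on every derivation tree. ∎

It was observed in [6] that the hierarchical operators of OPTL do not increase the cost of model checking. Theorem 6.1 shows that no finite set of modalities can push this cost beyond a single exponential, as long as the quantified logic stays context-free.

## 7 Conclusions

We have proved a converse to the principle behind structured CFLs. On finite words, every finitely generated closed family of CFLs consists of regular properties of the trees of one grammar. The proof recovers, from closure alone, counterparts of the ingredients of operator precedence logic: a forward chain relation, a backward chain relation and a precedence function.

Three questions remain open. The first is whether closure under hiding can be dropped, so that only quantifier-free formulas are assumed context-free. The second is whether a finitely generated closed family of *deterministic* CFLs is always synchronized by one deterministic pushdown automaton, in the sense of [4, 19]; we obtain only an unambiguous grammar. The third concerns infinite words, where the least representatives used in Section 4.2 need not exist.

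## References

[1] R. Alur, M. Arenas, P. Barceló, K. Etessami, N. Immerman, L. Libkin. First-order and temporal logics for nested words. *LMCS* 4(4), 2008.

[2] R. Alur, P. Madhusudan. Adding nesting structure to words. *JACM* 56(3), 2009.

[3] M. Bojańczyk, E. Kelmendi, R. Stefański, G. Zetzsche. Extensions of ω-regular languages. *LICS*, 2020.

[4] D. Caucal. Synchronization of pushdown automata. *DLT*, 2006.

[5] D. Caucal. Boolean algebras of unambiguous context-free languages. *FSTTCS*, 2008.

[6] M. Chiari, D. Mandrioli, M. Pradella. Temporal logic and model checking for operator precedence languages. *GandALF*, 2018. arXiv:1809.03100.

[7] M. Chiari, D. Mandrioli, M. Pradella. A first-order complete temporal logic for structured context-free languages. *LMCS* 18(3), 2022.

[8] B. Courcelle, S. Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. *JCTB* 97, 2007.

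[9] S. Crespi Reghizzi, D. Mandrioli. Operator precedence and the visibly pushdown property. *JCSS* 78, 2012.

[10] R. W. Floyd. Syntactic analysis and operator precedence. *JACM* 10(3), 1963.

[11] P. Gastin, D. Kuske. Satisfiability and model checking for MSO-definable temporal logics are in PSPACE. *CONCUR*, 2003.

[12] T. A. Henzinger, P. Kebis, N. Mazzocchi, N. E. Saraç. Regular methods for operator precedence languages. *ICALP*, 2023.

[13] T. N. Hibbard, J. Ullian. The independence of inherent ambiguity from complementedness among context-free languages. *JACM* 13(4), 1966.

[14] D. E. Knuth. A characterization of parenthesis languages. *Information and Control* 11, 1967.

[15] C. Lautemann, T. Schwentick, D. Thérien. Logics for context-free languages. *CSL*, 1994.

[16] V. Lonati, D. Mandrioli, F. Panella, M. Pradella. Operator precedence languages: their automata-theoretic and logic characterization. *SIAM J. Comput.* 44(4), 2015.

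[17] R. McNaughton. Parenthesis grammars. *JACM* 14(3), 1967.

[18] D. E. Muller, P. E. Schupp. Groups, the theory of ends, and context-free languages. *JCSS* 26, 1983.

[19] D. Nowotka, J. Srba. Height-deterministic pushdown automata. *MFCS*, 2007.

[20] S. Oum, P. Seymour. Approximating clique-width and branch-width. *JCTB* 96, 2006.

[21] M. Pradella. Operator precedence tree automata. arXiv:2611.22792, 2026.

[22] D. Seese. The structure of the models of decidable monadic theories of graphs. *APAL* 53, 1991.

[23] J. M. Silva. Geometric characterization of context-free intersections via the inner segment dichotomy. arXiv:2602.14722, 2026.

[24] J. W. Thatcher. Characterizing derivation trees of context-free grammars through a generalization of finite automata theory. *JCSS* 1, 1967.

[25] J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.

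[26] J. Vuillemin. A unifying look at data structures. *CACM* 23(4), 1980.

[27] G. Zetzsche, D. Kuske, M. Lohrey. On Boolean closed full trios and rational Kripke frames. *Theory Comput. Syst.* 60(3), 2017.
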